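# The cost of controllability on diffeomorphism groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We make Rashevsky–Chow's theorem on diffeomorphism groups quantitative. If finitely many smooth vector fields on a closed $n$-manifold generate a $C^\infty$-dense Lie algebra, then every $C^k$ diffeomorphism in the identity component can be uniformly $\varepsilon$-approximated by a control of length at most $\varepsilon^{-n/k-o(1)}$. In the worst case this exponent is optimal on the circle, and in every dimension for switching times of polynomial precision. For the four fields $\cos\theta\,\partial_\theta$, $\sin\theta\,\partial_\theta$, $\cos2\theta\,\partial_\theta$, $\sin2\theta\,\partial_\theta$ we determine the subriemannian distance itself, up to constants. Small distances obey a ball–box theorem of infinite step, and large ones are comparable to the reciprocal of a conformal modulus.

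## 1 Introduction

The theorem of Rashevsky (1938) and Chow (1939) says that a bracket generating system can join any two points of a connected manifold. The ball–box theorem says at what cost: a control of small length $\delta$ moves the state by about $\delta^j$ in a direction that needs brackets of length $j$ (Nagel *et al* 1985). Much of subriemannian geometry rests on this second statement.

In infinite dimensions one assumes that the brackets span a dense subspace, and asks for dense orbits. Dudnikov and Samborski (1980) treated Banach spaces, and Heintze and Liu (1999) Hilbert manifolds. Khajeh Salehani and Markina (2012) stated such a theorem for convenient manifolds, and applied it to the system
$$\dot\theta=u_1\cos\theta+u_2\sin\theta+u_3\cos2\theta+u_4\sin2\theta \tag{1}$$
on the group of circle diffeomorphisms. Their proof starts from a bounded convex neighbourhood of the origin, which exists only in normable spaces, and we shall not rely on it. For diffeomorphism groups, density theorems were proved by Agrachev and Sarychev (2020, 2022); see also (Agrachev and Kazandjian 2026). Jiang and Chen (2026) give pairs of fields with a dense Lie algebra on compact homogeneous spaces.

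These results do not estimate the length of the control. Exact controllability is known when infinitely many controls are available (Agrachev and Caponigro 2009, Grong *et al* 2015), and Arguillère (2020) studies Banach manifolds under a bracket condition of finite step. Cheng *et al* (2026) interpret the least approximation time as a sub-Finsler distance. Dalthorp and Pickrell (2014) describe the finite products of the Möbius group and its coverings, two of which occur in (1).

What, then, does controllability cost when there are finitely many controls and the step is infinite? In this article we give two answers.

The first is general. Density of the Lie algebra, a hypothesis that contains no rate, already implies that a $C^k$ diffeomorphism in the identity component is $\varepsilon$-approximated at cost at most $\varepsilon^{-n/k-o(1)}$ on a closed $n$-manifold (Theorem 3.1). On the circle no finite smooth family has a better worst-case exponent (Theorem 3.2). For $n\ge2$ we prove optimality only among concatenations of flows whose times have polynomial precision.

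The second answer concerns system (1), for which we find the cost of reaching a diffeomorphism *exactly*. Small balls are comparable to boxes in which the $l$th harmonic, $l\ge3$, has size $\delta^{\lfloor l/2\rfloor+1}$, with one constant for all harmonics (Theorem 3.3). At large scale, the cost of $\phi$ is comparable to the reciprocal of the modulus of the largest annulus on which $\phi$ is univalent (Theorem 3.4). As a consequence, for $k\ge2$ the worst-case approximation cost of (1) on a small $C^k$ ball has the exact order $\varepsilon^{-1/k}/\log(1/\varepsilon)$, which no finite analytic family improves (Corollary 3.5).

Section 2 contains the two main tools. Lemma 2.2 uses density once, at a fixed scale, and transfers it to all smaller scales. Its basic estimate is familiar from transfer operators (Ruelle 1989), and its role is that of the Solovay–Kitaev theorem for compact groups (Kitaev 1997). Lemma 2.7 builds exact trajectories of (1) by deforming a periodic trajectory quasiconformally, with the help of the infinite repetition trick of Mather (1971). Theorem 3.4 is a conformal analogue of the fact that word length in Thompson's group is comparable to the size of a tree diagram (Burillo *et al* 2001).

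## 2 Foundations: rescaling and quasiconformal surgery

Throughout, $M$ is a closed connected Riemannian manifold of dimension $n$, and $\mathcal F=\{X_1,\dots,X_m\}$ is a family of smooth vector fields. We write $d_0$ for the uniform distance between maps and $\|\cdot\|_p$ for the $C^p$ norm. Density in $\mathrm{Vec}(M)$ refers to the $C^\infty$ topology. The positive constants $C,c$ may change from line to line.

**Definition 2.1.** For an integrable control $u:[0,T]\to\mathbb R^m$, let $P^u$ be the time-$T$ map of $\dot x=\sum u_i(t)X_i(x)$. The *length* of $u$ is $\int|u|\,dt$.

- The *cost* $L(\phi)$ is the infimum of the lengths of the controls with $P^u=\phi$, and is $\infty$ if there are none.
- The *approximation cost* is $L_\varepsilon(\phi)=\inf\{L(\psi)\mid d_0(\phi,\psi)\le\varepsilon\}$.
- A *word of length $N$* is a product $e^{t_NX_{i_N}}\circ\cdots\circ e^{t_1X_{i_1}}$ with *times* $|t_j|\le1$. Its cost is at most $N$.

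The cost is subadditive and invariant under inversion, and $L(\psi\phi^{-1})$ is the subriemannian distance from $\phi$ to $\psi$. We shall often use the inequality
$$d_0(f_N\cdots f_1,\;g_N\cdots g_1)\le\sum_j \mathrm{Lip}(f_N\cdots f_{j+1})\,d_0(f_j,g_j).\tag{2}$$
Let $|Y|_s^2=\sum_{j\le s}\int|\nabla^jY|^2$ define the norm of the Sobolev space $H^s$ of vector fields.

**Lemma 2.2.** Let $\mathrm{Lie}\,\mathcal F$ be dense, $p\ge1$ and $\gamma>0$. There are $s$ and $C$ with the following property. For $0<\varepsilon\le1/2$ there exist words $w_\alpha$, fields $Z_\alpha=(w_\alpha)_*X_{i_\alpha}$ and linear functionals $c_\alpha$, $1\le\alpha\le N$, such that
$$\Big\|Y-\sum_\alpha c_\alpha(Y)Z_\alpha\Big\|_0\le\varepsilon|Y|_s,\qquad |c_\alpha(Y)|\le C|Y|_s\qquad(Y\in H^s).$$
Moreover $N\le C\varepsilon^{-\gamma}$, $\|Z_\alpha\|_p\le C\varepsilon^{-\gamma}$, and $w_\alpha$ has length at most $C\log(1/\varepsilon)$.

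*Proof of Lemma 2.2.* Let $\mathcal S$ be the span of the fields $w_*X_i$, where $w$ is a word. Its closure is invariant under the flows of $\mathcal F$, hence under each $\mathrm{ad}\,X_i$. So $\mathcal S$ is dense.

Since $\mathrm{Lie}\,\mathcal F$ realizes every 1-jet, the lift of $\mathcal F$ to the frame bundle is bracket generating. By the classical Rashevsky–Chow theorem, every $x$ is fixed by a word whose differential at $x$ is $\frac14I$. Compactness gives finitely many words $g_i$ and a smooth partition of unity $\chi_i$ such that $\|Dg_i\|\le1/2$ on $g_i^{-1}(\mathrm{supp}\,\chi_i)$. Let $B\ge2$ bound their number and the norms of the operators $(g_i)_*$ on $C^0$ and $C^p$.

Put $T_iY=(g_i^{-1})_*(\chi_iY)$. The only term of $\nabla^sT_iY$ containing $s$ derivatives of $Y$ is
$$(Dg_i)^{-1}\big((\chi_i\nabla^sY)\circ g_i\big)(Dg_i\,\cdot,\dots,Dg_i\,\cdot).$$
Therefore
$$|T_iY|_s\le C_02^{-s}|Y|_s+C_s|Y|_{s-1},$$
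with $C_0$ independent of $s$. Fix $s>n/2$ so large that $2C_02^{-s}\le B^{-2-1/\gamma}$.

The embedding $H^s\subset H^{s-1}$ is compact and $\mathcal S$ is dense in $H^s$. Hence there is a subspace $E$, spanned by finitely many fields $w_*X_i$, whose orthogonal projection $\Pi$ in $H^s$ satisfies
$$C_s|(1-\Pi)Y|_{s-1}\le C_02^{-s}|Y|_s.$$
The operators $K_i=T_i(1-\Pi)$ then have norm at most $B^{-2-1/\gamma}$ on $H^s$, and $Y=\Pi Y+\sum_i(g_i)_*K_iY$. Iterating $j$ times,
$$Y=\sum_{l<j}\sum_{i_1,\dots,i_l}(g_{i_1}\cdots g_{i_l})_*\Pi K_{i_l}\cdots K_{i_1}Y+\sum_{i_1,\dots,i_j}(g_{i_1}\cdots g_{i_j})_*K_{i_j}\cdots K_{i_1}Y.$$

By Sobolev's inequality the last sum has $C^0$ norm at most $CB^{-j/\gamma}|Y|_s$. Take the least $j\ge1$ with $CB^{-j/\gamma}\le\varepsilon$, so that $B^j\le C\varepsilon^{-\gamma}$. Expanding the first sum in a basis of $E$ consisting of fields $w_*X_i$ gives all the assertions. Q.E.D.

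Call a set $\mathcal K$ of diffeomorphisms *smoothly bounded* if it consists of time-one maps of fields $Y_t$ whose derivatives of each order on $\mathbb R\times M$ are uniformly bounded.

**Lemma 2.3.** Let $\mathrm{Lie}\,\mathcal F$ be dense, $\mathcal K$ smoothly bounded and $\gamma>0$. There are $A,C$ such that, for $0<\varepsilon\le1/2$, every $\phi\in\mathcal K$ is within $C\varepsilon$ of a word of length at most $C\varepsilon^{-\gamma}$. This remains true when each time of the word is changed by at most $\varepsilon^A$.

*Proof of Lemma 2.3.* Choose $p$ and $\gamma'$ with $1/p+6\gamma'\le\gamma$, and apply Lemma 2.2 with these parameters. On $\mathbb R\times M$ put $W_0=\partial_t$ and $W_\alpha=c_\alpha(Y_t)Z_\alpha$. Then
$$\sum_\alpha\|W_\alpha\|_p\le\Gamma:=C\varepsilon^{-2\gamma'},\qquad \Gamma\ge1.$$

We use the product formulas of Suzuki (1990). There is a product of at most $C_p(N+1)$ factors $e^{\tau bW_\alpha}$, with coefficients $|b|\le C_p$, which agrees with $e^{\tau\sum W_\alpha}$ through order $\tau^p$ as a formal series in noncommuting variables. The Volterra expansion with integral remainder shows that the two corresponding maps differ by at most $C(\tau\Gamma)^{p+1}$.

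Started at time $t$, this product acts on $M$ as a composition of flows of the $Z_\alpha$. By Gronwall's inequality it differs from the flow of $Y$ from $t$ to $t+\tau$ by at most
$$C\tau\varepsilon+C(\tau\Gamma)^{p+1}.$$
Take $1/\tau=\lceil\varepsilon^{-1/p}\Gamma^2\rceil$ and concatenate $1/\tau$ such steps. The flow of $Y$ is uniformly Lipschitz, so (2) bounds the total error by $C\varepsilon$.

There are at most $C\varepsilon^{-1/p-5\gamma'}$ factors. Each has the form $w_\alpha e^{tX_{i_\alpha}}w_\alpha^{-1}$, and is a word of length at most $C\log(1/\varepsilon)$. This proves the length bound.

Changing the times by $\varepsilon^A$ moves each factor by at most $\varepsilon^{A-C}$. Partial products of the original factors within one step have Lipschitz constant at most $e^{C\tau\Gamma}\le C$. By (2), the additional error is at most $\varepsilon$ when $A$ is large. Q.E.D.

For the rest of this section we consider system (1), and all constants are absolute. We identify $S^1$ with the boundary of the unit disc $\mathbb D$ through $z=e^{i\theta}$, and circle maps with their lifts. The cost of a homeomorphism of $\overline{\mathbb D}$ means the cost of its boundary values.

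Let $R_\beta$ be the rotation by $\beta$. The first two fields of (1) generate the Möbius group of $\mathbb D$, and their bracket is $\pm\partial_\theta$. The finite-dimensional ball–box theorem and the polar decomposition give
$$L(R_\beta)\le C|\beta|^{1/2},\qquad L(\Theta)\le C\big(1+d_{\rm hyp}(0,\Theta(0))\big)\tag{3}$$
for $|\beta|\le\pi$ and every Möbius map $\Theta$ of $\mathbb D$.

The cost is invariant under conjugation by rotations. Hence
$$L^*(\phi):=\inf_\beta L(R_\beta\phi)$$
is subadditive, invariant under inversion, and unchanged by composition with rotations.

By the reflection principle, the fields that are holomorphic on $\overline{\mathbb D}\setminus\{0\}$, have at most a simple pole at $0$, and are tangent to $S^1$, are exactly
$$W(z)=a_2/z+a_1+i\omega z-\bar a_1z^2-\bar a_2z^3,\qquad a_1,a_2\in\mathbb C,\ \omega\in\mathbb R.\tag{4}$$
On the circle this reads $\dot\theta=\omega+2\,\mathrm{Im}(a_1e^{-i\theta}+a_2e^{-2i\theta})$. A rotating frame removes $\omega$. So the final map $\phi$ of a time-dependent field (4) satisfies
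$$L^*(\phi)\le2\int(|a_1|+|a_2|)\,dt.\tag{5}$$

A *Beltrami coefficient* is a measurable function $\mu$ with essential supremum $\|\mu\|<1$. We recall three classical facts (Ahlfors and Bers 1960, Ahlfors 1966).

**Lemma 2.4.**

(i) There is a unique quasiconformal homeomorphism $w$ of the sphere fixing $0,1,\infty$ with $\bar\partial w=\mu\,\partial w$. The value $w(z)$ is jointly continuous in $(\mu,z)$, and holomorphic in $\mu\in L^\infty$.

(ii) Every continuous $W^{1,2}_{\rm loc}$ solution of this equation on a domain is a holomorphic function of $w$.

(iii) A 2-quasiconformal embedding $G:\mathbb D\to\mathbb D$ with $G(0)=0$ satisfies $|G(z)|\le16|z|^{1/2}$.

The last statement is Mori's theorem combined with Schwarz's lemma.

A coefficient $\mu$ given on $\mathbb D$ is extended by reflection in $S^1$. The resulting map $w^\mu$ preserves $\mathbb D$, and we write
$$w^\mu(e^{i\theta})=e^{i(\theta+v^\mu(\theta))},\qquad v^\mu(0)=0.$$
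For a conformal map $g$, define $g_*\mu$ by $(g_*\mu)\circ g=\mu\, g'/\overline{g'}$, and by zero off the image. Then $w^{g_*\mu}\circ g$ has coefficient $\mu$. Finally, put
$$S(r)=\{|\mathrm{Im}\,\theta|<\log(1/r)\}.$$
Functions on these strips are always $2\pi$-periodic.

**Lemma 2.5.** Let $r$ and $\tau$ be sufficiently small.

(i) If $\mu$ is supported in $\{|z|\le r\}$, then $|w^\mu(z)-z|\le C\|\mu\|r$ for $|z|\le r$. On $S(Cr)$ we have
$$|v^\mu|\le C\|\mu\|,\qquad |v^\mu-\dot v^\mu|\le C\|\mu\|^2,$$
where $\dot v^\mu$ is real-linear in $\mu$.

(ii) Let $v$ be holomorphic on $S(r)$ and real on $\mathbb R$, with $v(0)=0$ and $|v|\le\tau$. Then $v=v^\mu$ on $S(3r)$ for some $\mu$ supported in $\{2r\le|z|\le3r\}$ with $\|\mu\|\le C\tau$.

*Proof of Lemma 2.5.* First take any coefficient on the sphere, symmetric or not, that vanishes for $r<|z|<1/r$. The lift $F=\mathrm{id}+v$ of its normalized solution $w$ is univalent on $S(r)$. Koebe's estimate gives $|F''/F'|\le4$ on $S(er)$.

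The tangent of the Jordan curve $w(S^1)$ turns once, so $\log F'$ is periodic. Its $l$th Fourier coefficient is at most $4(er)^{|l|}$ for $l\ne0$. As $F'$ has mean $1$, it follows that $|v'|\le Cre^{|\mathrm{Im}\,\theta|}$ on $S(2er)$. Thus $|v|\le C$ there. In particular $w$ maps the circle $|z|=6r$, and hence the disc it bounds, into $\{|z|\le Cr\}$.

Apply these bounds to $t\mu/\|\mu\|$ for complex $|t|<1$, where $\mu$ has already been reflected. Cauchy's estimates in $t$ give (i), with $\dot v^\mu$ the differential at the zero coefficient.

For (ii), let $\chi(y)$ be a cut-off equal to $1$ for $y\le\log(1/3r)$ and to $0$ for $y\ge\log(1/2r)$. The map $\theta+\chi(\mathrm{Im}\,\theta)v(\theta)$ is $C\tau$-close to the identity in $C^1$. It is therefore a diffeomorphism of the upper half-plane, and it descends to the required map of $\mathbb D$. Q.E.D.

We next describe the trajectory that will be deformed. Let $0<|q|=r\le1/10$ and $0\le\eta\le1/2$. Put $q'=-(1+i\eta)q$ and
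$$V(z)=i(z-q)(z-q')(1-\bar qz)(1-\bar q'z)/z.$$
This field has the form (4), with coefficients $|a_1^0|\le2\eta r$ and $|a_2^0|\le2r^2$. Denote its flow by $g_t$.

On the circle, $\dot\theta=|z-q|^2|z-q'|^2$. So the flow is periodic there, with a period $T\in[\pi,4\pi]$. At the zero $q$, the eigenvalue $\lambda=V'(q)$ has real part $-\eta(1-r^2)^2$.

In the variable $\xi=(z-q)/q$, the fields $V$ lie in a compact family of holomorphic fields on $|\xi|\le1/2$ with a simple zero at the origin. Hence they can be linearized uniformly. There are an absolute $\rho>0$ and a conformal coordinate $\zeta$, mapping a neighbourhood of $q$ inside $\{|z-q|<r/4\}$ onto $\{|\zeta|<2\}$, such that
$$\zeta(q)=0,\qquad|\rho q\zeta'-1|\le1/10,\qquad\zeta\circ g_t=e^{\lambda t}\zeta\quad(t\ge0).$$
Put $\Delta_s=\{|\zeta|\le s\}$. Then $\Delta_{1/4}$ contains the disc $|z-q|\le\rho r/5$, and $|e^{\lambda T}|\le e^{-\eta}$. Thus $g_T$ is the identity on the circle, yet for $\eta>0$ it contracts $\Delta_1$.

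**Lemma 2.6.** Let $r$ be small and $\nu$ a Beltrami coefficient supported in $\Delta_1$. Put $\nu_t=(g_t)_*\nu$ and $w_t=w^{\nu_t}$. For $0\le t\le T$, the circle map $\Phi_t=w_tg_tw_0^{-1}$ satisfies
$$L^*(\Phi_t)\le Cr(r+\eta+\|\nu\|).$$

*Proof of Lemma 2.6.* Fix $t$. Let $\chi$ be a cut-off equal to $1$ near $\Delta_1$ and supported in $\Delta_{3/2}$, and put $k_s=\mathrm{id}+\chi\cdot(g_s-\mathrm{id})$. For small real $s$, the map $w_{t+s}k_s$ fixes $0$ and $1$ and has coefficient $\nu_t+\bar\partial k_s/\partial k_s$. This coefficient and its reflection are power series in $s$ converging in $L^\infty$. By Lemma 2.4(i), $w_t(z)$ is real analytic in $(t,z)$ for $z\in\overline{\mathbb D}\setminus\Delta_{3/2}$.

On any compact subset of $\overline{\mathbb D}\setminus\{0\}$, the map $\Psi_s=w_{t+s}g_sw_t^{-1}$ is defined for small $s$. It is holomorphic, because $g_s$ carries $\nu_t$ to $\nu_{t+s}$. It is analytic in $s$ off $w_t(\Delta_{3/2})$, and Cauchy's formula on $w_t(\partial\Delta_{7/4})$ extends this to the remaining points.

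So $W_t=\partial_s\Psi_s|_{s=0}$ is holomorphic on $\overline{\mathbb D}\setminus\{0\}$. It is tangent to the circle, where it generates $\Phi_t$. Near the origin,
$$W_t\circ w_t=\partial_tw_t+w_t'V,\qquad w_t(z)=\alpha z+\beta z^2+\cdots.$$
Hence $W_t$ has the form (4), with
$$a_2=\alpha^2a_2^0,\qquad a_1=\alpha a_1^0+3\beta a_2^0.$$

The map $w_t$ is holomorphic for $|z|<r/2$. Lemma 2.5(i) gives $|\alpha|\le C$ and $|\beta|\le C\|\nu\|/r$. Now apply (5). Q.E.D.

The following lemma is the source of all our exact trajectories.

**Lemma 2.7.** There is $\tau_0>0$ with the following property. Let $r$ be small and $0<\eta\le1/2$. If $v$ is holomorphic on $S(r)$, real on $\mathbb R$, and $|v|\le\tau_0\eta^2$, then
$$L^*(\mathrm{id}+v)\le Cr(r+\eta).$$

*Proof of Lemma 2.7.* We first treat a coefficient with small support.

**Claim 2.7.1.** There is $\tau>0$ such that $L^*(w^\mu)\le Cr(r+\eta)$ whenever $|q|=r$ is small, $\mu$ is supported in $\Delta_{1/4}$, and $\|\mu\|\le\tau\eta^2$.

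*Proof of Claim 2.7.1.* Put $f=w^\mu$ and $\kappa=g_T|_{\Delta_1}$. By Lemma 2.5(i), $|f-\mathrm{id}|\le C\tau\eta^2r$ for $|z|\le2r$. We shall find $\nu$ supported in $\Delta_1$ with
$$w^\nu=f\circ w^{\kappa_*\nu},\qquad\|\nu\|\le\eta.\tag{6}$$
Since $g_T$ is the identity on the circle, (6) says that $f^{-1}=\Phi_T$ there. Lemma 2.6 will then prove the claim.

Consider the rings
$$\mathcal A=\{e^{-\eta}<|\zeta|<1\},\qquad\mathcal A'=\{e^{-2\eta/3}\le|\zeta|\le e^{-\eta/3}\}.$$
The sets $\kappa^j(\mathcal A)$, $j\ge0$, are disjoint. Choose a smooth function $\chi:\mathbb D\to[0,1]$ equal to $0$ on the inner side of $\mathcal A'$ and to $1$ on its outer side, with $|\nabla\chi|\le C/(\eta r)$.

Let $\mathcal H$ be the set of holomorphic $h$ on $\mathcal A$ with $|h-\mathrm{id}|\le\sqrt\tau\,\eta r$. It is convex, and compact for locally uniform convergence. For small $\tau$, each $h\in\mathcal H$ takes values in $\Delta_{3/2}\setminus\Delta_{1/2}$, where $f$ is holomorphic and $|f'-1|\le C\tau$. Also $|h'-1|\le C\sqrt\tau$ on $\mathcal A'$. Therefore
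$$F_h=h+\chi\cdot(f\circ h-h)$$
satisfies $|\partial F_h-1|\le1/2$ and $|\bar\partial F_h|\le C\tau\eta$ on $\mathcal A'$.

Let $\mu_h=\bar\partial F_h/\partial F_h$ on $\mathcal A'$, and $\mu_h=0$ elsewhere. Set
$$\nu_h=\sum_{j\ge0}(\kappa^j)_*\mu_h .$$
The supports are disjoint, so $\|\nu_h\|\le C\tau\eta$ and $\nu_h\in L^\infty$ depends continuously on $h$.

The map $w^{\kappa_*\nu_h}$ is holomorphic on $\mathcal A$. By Lemma 2.5(i) it is within $C\tau\eta r$ of the identity for $|z|\le2r$. For small $\tau$, its restriction to $\mathcal A$ thus belongs to $\mathcal H$. The Schauder–Tychonoff theorem gives $h\in\mathcal H$ that equals this restriction.

Write $\nu=\nu_h$ and $H=w^{\kappa_*\nu}$, and define $F=H+\chi\cdot(f\circ H-H)$ on $\overline{\mathbb D}$.

- On the inner side of $\mathcal A'$ we have $F=H$.
- On $\mathcal A'$ we have $F=F_h$.
- On the outer side $F=f\circ H$, which is holomorphic because $H$ maps the inner side over $\Delta_{1/4}$.

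So $F$ solves the Beltrami equation with coefficient $\mu_h+\kappa_*\nu=\nu$. By Lemma 2.4(ii), $F\circ(w^\nu)^{-1}$ is holomorphic. It maps the circle homeomorphically onto itself and fixes $0$ and $1$, so it is the identity. Hence (6) holds on the circle, which is all we need. Q.E.D.

To finish the proof of the lemma, we may subtract $v(0)$. By Lemma 2.5(ii), $\mathrm{id}+v$ is then the boundary map of $w^\mu$, where $\mu$ is supported in $\{2r\le|z|\le3r\}$ and $\|\mu\|\le C\tau_0\eta^2$.

Cut this ring into a bounded number of pieces $Q_1,\dots,Q_J$ of diameter at most $\rho r/5$, and pick $q_j\in Q_j$. Let $\mu_j$ be the restriction of $\mu$ to $Q_1\cup\dots\cup Q_j$, with $\mu_0=0$. Then $w^\mu$ is the product of the maps $w^{\mu_j}(w^{\mu_{j-1}})^{-1}$.

The coefficient of the $j$th factor has norm at most $\|\mu\|$ and vanishes off $w^{\mu_{j-1}}(Q_j)$. For small $\tau_0$, Lemma 2.5(i) places this set in the disc $|z-q_j|\le\rho|q_j|/5$. The claim applies to every factor. Q.E.D.

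## 3 Controllability and its cost

We begin with arbitrary families. For a vector field $f$, let $E(f)$ be the map $x\mapsto\exp_xf(x)$. If $\|f\|_1$ is small, then $E(f)$ is a diffeomorphism, and it and its inverse are 2-Lipschitz. For an integer $k\ge1$ put
$$\mathcal B_k=\{E(f)\mid\|f\|_k\le b\},\qquad\Lambda_k(\varepsilon)=\sup_{\phi\in\mathcal B_k}L_\varepsilon(\phi),$$
where $b=b(M,k)<1/6$ is a fixed, sufficiently small constant. On the circle, $E(f)=\mathrm{id}+f$ and $\|f\|_k=\max_{j\le k}\sup|f^{(j)}|$.

**Theorem 3.1.** Let $\mathcal F$ be a finite family of smooth vector fields on the closed connected $n$-manifold $M$, with $\mathrm{Lie}\,\mathcal F$ dense in $\mathrm{Vec}(M)$. Let $k\ge1$ and $\gamma>0$.

(i) There are $A,C$ such that, for $0<\varepsilon\le1/2$, every $\phi\in\mathcal B_k$ is within $\varepsilon$ of a word of length at most $C\varepsilon^{-n/k-\gamma}$ with times in $\varepsilon^A\mathbb Z$.

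(ii) Every $\phi$ in the identity component of $\mathrm{Diff}^k(M)$ satisfies $L_\varepsilon(\phi)=O(\varepsilon^{-n/k-\gamma})$.

(iii) For every $A>0$ and all small $\varepsilon$, some $\phi\in\mathcal B_k$ is not within $\varepsilon$ of any word with times in $\varepsilon^A\mathbb Z$ and length less than $c_A\varepsilon^{-n/k}/\log(1/\varepsilon)$.

*Proof of Theorem 3.1.* Let $\phi=E(f)\in\mathcal B_k$. Standard smoothing at scale $2^{-j}$ gives smooth fields $f_j$ with
$$\|f-f_j\|_0\le Cb\,2^{-jk},\qquad\|f_j\|_p\le C_pb\,2^{j(p-1)}\quad(p\ge1).$$
For each $j$, choose a partition of unity with at most $C2^{jn}$ functions $\chi_i$. We take them supported in balls of radius $2^{-j}$ with bounded overlap, and with $\|\chi_i\|_p\le C_p2^{jp}$.

We pass from $E(f_{j-1})$ to $E(f_j)$ one ball at a time, along the isotopies
$$\Phi_t=E\big(f_{j-1}+(\chi_1+\dots+\chi_{i-1}+\beta(t)\chi_i)(f_j-f_{j-1})\big).$$
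Here $\beta$ is a fixed smooth step function, equal to $0$ for $t\le0$ and to $1$ for $t\ge1$. The argument of $E$ has $C^1$ norm at most $Cb$, so all the maps $\Phi_t^{\pm1}$ are 2-Lipschitz.

The increment $\Phi_1\Phi_0^{-1}$ is the time-one map of $Y_t=\dot\Phi_t\circ\Phi_t^{-1}$. This field is supported in a ball of radius $C2^{-j}$ about some point $x$. The chain rule gives
$$\|\partial_t^lY_t\|_p\le C_{l,p}2^{j(p-1)}\qquad(l,p\ge0).\tag{7}$$

Let $D_x$ be the time-one map of a cut-off radial field, chosen so that $D_x(y)=y/2$ in normal coordinates on a ball of fixed radius about $x$. Fix a large $j_0$. For $j>j_0$, conjugation by $D_x^{j_0-j}$ enlarges the support of $Y_t$ by the factor $2^{j-j_0}$ inside that ball. By (7), the resulting fields are bounded with all their derivatives.

Thus there is one smoothly bounded set $\mathcal K$, independent of $\phi$, that contains $E(f_{j_0})$ and such that each increment at level $j$ is a product of at most $2j+1$ elements of $\mathcal K$. Let $B\ge2$ bound the Lipschitz constants in $\mathcal K$.

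Choose $J\ge j_0$ with $d_0(\phi,E(f_J))\le\varepsilon/2$ and $2^J\le C\varepsilon^{-1/k}$. The map $E(f_J)$ is the product of $E(f_{j_0})$ and at most $C2^{Jn}$ increments. Any product of consecutive increments is 4-Lipschitz.

Replace each element of $\mathcal K$ by the word of Lemma 2.3, with parameter $\varepsilon^{A'}$ and exponent $\gamma/(2A')$. Applying (2) within each increment, and then to the increments, bounds the error by
$$CJ\,2^{Jn}B^{2J}\varepsilon^{A'}.$$
The factor $J2^{Jn}B^{2J}$ is at most a fixed power of $1/\varepsilon$. So we may fix $A'$ such that the error is at most $\varepsilon/2$ for all small $\varepsilon$. The total length is at most
$$CJ2^{Jn}\varepsilon^{-\gamma/2}\le C\varepsilon^{-n/k-\gamma}.$$
The last assertion of Lemma 2.3 allows us to round the times towards zero. The remaining values of $\varepsilon$ are covered by enlarging $A$ and $C$. This proves (i).

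Every element of the identity component is a finite product of elements of $\mathcal B_k$, so (ii) follows from (i) and (2).

Part (iii) is the entropy argument of Kolmogorov and Tikhomirov (1959). Switching $c\varepsilon^{-n/k}$ disjoint bumps on or off gives $\exp(c\varepsilon^{-n/k})$ elements of $\mathcal B_k$ at mutual distances greater than $2\varepsilon$. There are at most $(3m\varepsilon^{-A})^N$ admissible words of length at most $N$. Comparing the two numbers gives (iii). Q.E.D.

On the circle the lower bound holds for all controls. The proof uses Denjoy's classical distortion argument and its complex version.

**Theorem 3.2.** Let $\mathcal F$ be any finite family of smooth vector fields on $S^1$, and let $k\ge1$, $\gamma>0$. For small $\varepsilon$,
$$\Lambda_k(\varepsilon)\ge c\,\varepsilon^{-1/k+\gamma}.$$
If the fields are real analytic, then $\Lambda_k(\varepsilon)\ge c\,\varepsilon^{-1/k}/\log(1/\varepsilon)$.

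In particular, $\Lambda_k(\varepsilon)=\varepsilon^{-1/k+o(1)}$ for every finite smooth family on $S^1$ with a dense Lie algebra.

*Proof of Theorem 3.2.* Let $\psi$ be reached by a control of length at most $T$, a positive integer. Write $\psi=g_T\cdots g_1$, where each factor comes from a control of length at most $1$. The functions $\log g_i'$ are bounded with all their derivatives. In the analytic case they extend to a fixed complex strip, with bounded derivative.

Put $G_i=g_i\cdots g_1$ and $G_0=\mathrm{id}$. Each $G_i'$ has mean $1$, so there is a point $x$ with $\sum_{i=0}^TG_i'(x)\le T+1$. Let $\varrho=c/(T+1)$. We use
$$\log G_i'=\sum_{j\le i}(\log g_j')\circ G_{j-1}.\tag{8}$$

Suppose $|G_j'|\le2G_j'(x)$ on $|\theta-x|\le\varrho$ for all $j<i$. Then (8) differs from its value at $x$ by at most $C\varrho\sum_jG_j'(x)\le\log2$, provided $c$ is small. By induction the bound holds for all $i$.

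In the analytic case the same induction works on the complex disc $|\theta-x|<\varrho$. There $\psi$ is holomorphic, has no critical point, and satisfies $|\psi-\psi(x)|\le1$. Hence
$$|\psi^{(p)}(\theta)|\le p!\,(2/\varrho)^p\qquad(|\theta-x|\le\varrho/2).\tag{9}$$

In the smooth case we claim that $|G_i^{(p)}|\le C_pG_i'(x)\varrho^{1-p}$ on the real interval. Assume this up to order $p$. Since $\varrho G_j'(x)\le1$, differentiating (8) gives
$$|(\log G_i')^{(l)}|\le C\sum_jG_j'(x)\varrho^{1-l}\le C\varrho^{-l}\qquad(1\le l\le p).$$
This implies the claim at order $p+1$. In particular,
$$|\psi^{(p)}(\theta)|\le C_p\varrho^{-p}\qquad(|\theta-x|\le\varrho).\tag{10}$$

Now take $\phi(\theta)=\theta+2\varepsilon\cos N\theta$ with $N=\lfloor(b/2\varepsilon)^{1/k}\rfloor$. It belongs to $\mathcal B_k$. Suppose $d_0(\phi,\psi)\le\varepsilon$, and let $h=\pi/N$ and $p\ge2$.

Either $\varrho<(p+1)h$, or the interval $|\theta-x|\le\varrho/2$ contains $p+1$ consecutive multiples of $h$. In the second case the $p$th difference of $\phi$ at these points has modulus $2^{p+1}\varepsilon$, so
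$$2^p\varepsilon\le h^p\max_{|\theta-x|\le\varrho/2}|\psi^{(p)}|.$$
In both cases (10) gives $\varrho\le C_ph\varepsilon^{-1/p}$, and taking $p>1/\gamma$ proves the first assertion. In the analytic case (9), with $p=\lceil\log(1/\varepsilon)\rceil$, gives $\varrho\le Ch\log(1/\varepsilon)$. Q.E.D.

From now on $L$ is the cost for system (1). For $p\in\mathbb R^2$, let $\sigma_p$ be the time-one map of $(p_1\cos2\theta+p_2\sin2\theta)\partial_\theta$. For small $\delta$, let $\mathrm{Box}(\delta)$ consist of the maps $\sigma_p\circ(\mathrm{id}+v)$, where $v=\sum\hat v_le^{il\theta}$ is real and
$$|p|\le\delta,\qquad|\hat v_0|\le\delta^2,\qquad|\hat v_l|\le\delta^{\lfloor|l|/2\rfloor+1}\quad(l\ne0).$$
For $l\ge3$, the exponent $\lfloor l/2\rfloor+1$ is the length of the shortest brackets that produce the $l$th harmonic.

**Theorem 3.3.** (Ball–box theorem.) There are absolute constants $C,\delta_0>0$ such that, for system (1) and $0<\delta\le\delta_0$,
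$$\mathrm{Box}(\delta/C)\subset\{\phi\mid L(\phi)<\delta\}\subset\mathrm{Box}(C\delta).$$

*Proof of Theorem 3.3.* Put $r=2\sqrt\delta$. The fields of (1) have mean zero. So a control of length $O(\delta)$ produces a lift whose mean displacement is $O(\delta^2)$.

*The second inclusion.* Let $u$ have length at most $\delta$, and let $\Sigma_t$ be the flow of its part $u_3\cos2\theta+u_4\sin2\theta$. This field is bounded by $|u|r^{-2}$ on $S(r)$. Hence $|\Sigma_t-\mathrm{id}|$ and $|\Sigma_t'-1|$ are at most $1/4$ on $S(e^2r)$.

We have $P^u=\Sigma_T\circ\psi$, where $\psi$ is the final map of
$$Y_t=(u_1\cos\Sigma_t+u_2\sin\Sigma_t)/\Sigma_t'.$$
As $\Sigma_t$ commutes with $R_\pi$, the field $Y_t$ has only odd harmonics. The time integral of its supremum on $S(e^2r)$ is at most $C\delta/r\le Cr$. Consequently
$$\psi=\mathrm{id}+\int Y_t\,dt+O(r^2)\quad\text{on }S(Cr),$$
and on the real line the error is $O(\delta^2)$.

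The Fourier coefficients of $\psi-\mathrm{id}$ are therefore at most $(Cr)^{|l|+1}$ for odd $l$, at most $(Cr)^{|l|+2}$ for even $l$, and $O(\delta^2)$ for $l=0$.

Finally, $\Sigma_T$ lies in the three-dimensional Lie group generated by the last two fields of (1). So $\Sigma_T=\sigma_pR_\beta$ with $|p|+|\beta|\le C\delta$. Comparing mean displacements gives $\beta=O(\delta^2)$. Hence $P^u=\sigma_p\circ(R_\beta\psi)\in\mathrm{Box}(C\delta)$.

*The first inclusion.* Let $\psi=\mathrm{id}+v$ satisfy the bounds in the definition of $\mathrm{Box}(\delta)$. Since $L(\sigma_p)\le|p|$, it suffices to prove $L(\psi)\le C\delta$.

Let $v_o$ be the sum of the odd harmonics of $v$. On $S(r)$ we have $v_o=O(r)$ and $v-v_o=O(r^2)$. By Lemma 2.5(ii),
$$-\tfrac12\big(v_o-v_o(0)\big)=v^\mu,\qquad\|\mu\|\le Cr,$$
with $\mu$ supported in $\{2r\le|z|\le3r\}$. Take $Q_j$ and $q_j$ as in the proof of Lemma 2.7, and let $\nu_j$ be the restriction of $\mu$ to $Q_j$.

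Consider the field $V$ with $q=q_j$ and $\eta=0$. The variable $Z=z^2$ obeys $\dot Z=2i(Z-q^2)(1-\bar q^2Z)$. This is an elliptic Möbius flow of period $T/2$. Hence $g_{T/2}$ equals $R_\pi$ on the circle and the identity on $\Delta_1$. Lemma 2.6 shows that
$$\psi_j=R_\pi\,w^{\nu_j}R_\pi\,(w^{\nu_j})^{-1}$$
has $L^*(\psi_j)\le Cr^2$.

When maps $\mathrm{id}+O(r)$ on a strip are composed or inverted, their displacements add or change sign, up to $O(r^2)$ on a strip narrower by a constant. Also $\sum_jv^{\nu_j}=v^\mu+O(r^2)$ by Lemma 2.5(i). Therefore, on $S(Cr)$,
$$\psi_J\cdots\psi_1(\theta)=\theta+v^\mu(\theta+\pi)-v^\mu(\theta)+O(r^2)=\theta+v_o(\theta)+O(r^2).$$
So $\psi\circ(\psi_J\cdots\psi_1)^{-1}=\mathrm{id}+O(r^2)$ on a strip $S(Cr)$. Lemma 2.7, with $\eta$ a large multiple of $r$, bounds $L^*$ of this map by $Cr^2$.

Altogether, $L(R_\beta\psi)\le C\delta$ for some $\beta$. Comparing mean displacements gives $\beta+\hat v_0=O(\delta^2)$ modulo $2\pi$. By (3), $L(R_\beta)\le C\delta$, and so $L(\psi)\le C\delta$. Q.E.D.

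To describe large distances we need a conformal invariant. A *collar* is a domain $\Omega=\mathbb D\setminus K$, where $K\subset\mathbb D$ is compact, connected and contains $0$. It is conformally equivalent to a ring $\{e^{-h}<|z|<1\}$ with $0<h\le\infty$, and we put $\mathrm{cap}\,\Omega=1/h$.

For an orientation-preserving circle diffeomorphism $\phi$, let $\mathrm{cap}\,\phi$ be the infimum of $\mathrm{cap}\,\Omega$ over the collars to which $\phi$ extends continuously as a univalent holomorphic map $\Omega\to\mathbb D\setminus\{0\}$. The image $\phi(\Omega)$ is then a collar too. By the reflection principle, $\mathrm{cap}\,\phi$ is finite exactly when $\phi$ is real analytic.

**Theorem 3.4.** (Distance formula.) There is an absolute constant $C$ such that, for system (1) and every orientation-preserving circle diffeomorphism $\phi$,
$$C^{-1}(1+\mathrm{cap}\,\phi)\le1+L(\phi)\le C(1+\mathrm{cap}\,\phi).$$

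*Proof of Theorem 3.4. The lower bound.* By Dirichlet's principle, $2\pi\,\mathrm{cap}(\mathbb D\setminus K)$ is the infimum of $\int|\nabla F|^2$ over the Lipschitz functions $F$ with compact support in $\mathbb D$ and $F\ge1$ on $K$. This quantity is subadditive in $K$, as one sees by taking the maximum of two functions. It is unchanged when the holes of $K$ are filled.

Let $\Omega_\phi$ and $\Omega_\psi$ be collars for $\phi$ and $\psi$. The complements of $\Omega_\phi$ and $\psi(\Omega_\psi)$ in $\mathbb D$ share the point $0$. So the component $\Omega$ of $\Omega_\phi\cap\psi(\Omega_\psi)$ adjacent to $S^1$ is a collar, and $\psi^{-1}(\Omega)$ is a collar for $\phi\psi$. It follows that
$$\mathrm{cap}(\phi\psi)\le\mathrm{cap}\,\phi+\mathrm{cap}\,\psi.$$
A control of length at most $1$ gives a map univalent on a fixed round collar. Cutting a control into such pieces, we obtain $\mathrm{cap}\,\phi\le C(1+L(\phi))$.

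*The upper bound.* Write $y=\log(1/|z|)$. Let $\mathcal Q_h$ be the set of quasiconformal homeomorphisms of $\mathbb D$, of any dilatation, that fix $0$ and are conformal on $\{0<y<h\}$.

By Lemma 2.5(i), for large $h$ the displacement of any $G\in\mathcal Q_h$ has Fourier coefficients at most $C(Ce^{-h})^{|l|}$ for $l\ne0$. A rotation removes the zeroth coefficient. Since $|l|\ge\lfloor|l|/2\rfloor+1$, Theorem 3.3 gives an absolute $h_0$ such that
$$L(G)\le C\qquad(G\in\mathcal Q_{h_0}).\tag{11}$$

The next claim widens a collar by inserting a flat cylinder, an operation known as grafting.

**Claim 3.4.1.** For $h\le h_0$ and $G\in\mathcal Q_h$, there is $\widehat G\in\mathcal Q_{3h/2}$ with $L(G)\le L(\widehat G)+C/h$.

*Proof of Claim 3.4.1.* Let $\Xi$ be the radial homeomorphism of $\mathbb D$ that fixes $S^1$ and, in the coordinate $y$, has slope $2$ on the band $\{h/4\le y\le3h/4\}$ and slope $1$ elsewhere. Let $\mu_G$ and $\mu_\Xi$ be the Beltrami coefficients of $G$ and $\Xi$. Their supports are disjoint.

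Tile the band by $N\le C/h$ closed cells $Q_1,\dots,Q_N$ of diameter at most $c_1h$, numbered so that consecutive cells meet. Choose $p_0\in Q_1$, $p_N\in Q_N$, and $p_i\in Q_i\cap Q_{i+1}$ for $0<i<N$. Put
$$G_i=w^{\mu_i},\qquad\mu_i=\mu_G+\mu_\Xi\,\mathbf 1_{Q_1\cup\dots\cup Q_i}.$$
Then $G_0$ is $G$ up to a rotation. The map $\widehat G=G_N\Xi^{-1}$ belongs to $\mathcal Q_{3h/2}$ and equals $G_N$ on the circle.

Each $G_i$ is 2-quasiconformal on $\{0<y<h\}$. This ring contains a disc of radius $ch$ about every point of the band. By Lemma 2.4(iii) we can fix $c_1$ so that the image of every cell under every $G_i$ has the following property: a Möbius map of $\mathbb D$ that sends one of its points to $0$ sends all of it into $\{|z|\le e^{-h_0}\}$.

Choose Möbius maps $\Theta_i$ such that $H_i=\Theta_iG_i$ sends $p_i$ to $0$. The map $H_iH_{i-1}^{-1}$ is conformal outside $H_{i-1}(Q_i)\subset\{|z|\le e^{-h_0}\}$. It sends $0$ to $H_i(p_{i-1})$, which lies in the same disc. By (3) and (11), its cost is at most $C$.

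The image of the band under $G_i$ is a chain of $N$ sets of bounded hyperbolic diameter, and it surrounds $0$. Hence $d_{\rm hyp}(0,G_i(p_i))\le CN$, and (3) gives $L(\Theta_0)+L(\Theta_N)\le CN$. Since
$$G_NG_0^{-1}=\Theta_N^{-1}(H_NH_{N-1}^{-1})\cdots(H_1H_0^{-1})\Theta_0,$$
we obtain $L(G_NG_0^{-1})\le C/h$. Q.E.D.

Repeat the claim until the height exceeds $h_0$, and then use (11). The costs form a geometric series, so
$$L(G)\le C(1+1/h)\qquad(G\in\mathcal Q_h,\ h>0).\tag{12}$$

Now let $\Omega$ be a collar for $\phi$, with $\mathrm{cap}\,\Omega=1/h$. We may assume $h<\infty$. Let $G$ map $\{0<y<h\}$ conformally onto $\Omega$, taking $S^1$ to $S^1$.

Both $G$ and $\phi G$ take the circle $\{y=h/2\}$ to an analytic Jordan curve surrounding $0$. So their restrictions to $\{0<y\le h/2\}$ extend to elements of $\mathcal Q_{h/2}$. As $\phi=(\phi G)G^{-1}$ on the circle, (12) gives $L(\phi)\le C(1+1/h)$. Q.E.D.

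**Corollary 3.5.** For system (1), every $k\ge2$ and all small $\varepsilon$,
$$c_k\,\frac{\varepsilon^{-1/k}}{\log(1/\varepsilon)}\le\Lambda_k(\varepsilon)\le C_k\,\frac{\varepsilon^{-1/k}}{\log(1/\varepsilon)}.$$
No finite family of real analytic vector fields on $S^1$ has a worst-case cost of smaller order.

*Proof of Corollary 3.5.* The lower bounds are in Theorem 3.2. Let $\|f\|_k\le b$, and let $f_N$ be its de la Vallée Poussin sum. This is a trigonometric polynomial of degree less than $2N$ with
$$\|f-f_N\|_0\le CN^{-k},\qquad\|f_N\|_2\le3b.$$

Bernstein's inequality gives $|f_N''(x+iy)|\le3be^{2N|y|}$. Integrating in $y$, we find $|f_N'|\le6b<1$ for $|y|\le h:=\log(2N)/(2N)$. So $\mathrm{id}+f_N$ is univalent on this strip and maps its upper half into the upper half-plane. Thus $\mathrm{cap}(\mathrm{id}+f_N)\le1/h$.

Theorem 3.4 gives $L(\mathrm{id}+f_N)\le CN/\log N$. Taking $N$ to be a large multiple of $\varepsilon^{-1/k}$ finishes the proof. Q.E.D.

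We close by computing the cost of a single harmonic.

**Example 3.6.** Let $\phi(\theta)=\theta+a\sin N\theta$ with $0<aN\le1/2$, and put $h=N^{-1}\log(1/aN)$. Then $|\phi'-1|<1$ for $|\mathrm{Im}\,\theta|<h$, so $\mathrm{cap}\,\phi\le1/h$.

On the other hand, every real point is within $7h$ of a complex critical point of $\phi$. The proof of Theorem 3.2 shows that a map reached by a control of length at most $T$ has no critical point in some disc of radius $c/(T+1)$ centred on the real line. Together with Theorem 3.4, this gives
$$1+L(\theta+a\sin N\theta)\asymp1+\frac{N}{\log(1/aN)},$$
with constants independent of both $a$ and $N$.
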